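# Profitable Noise in Competitive Reinsurance Markets: Sharp Thresholds and Mean Field Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a monopolistic reinsurer can gain by making its own treaty riskier. In the common-premium model of Hu and Kong, with exponential utilities and constant controls, we let the reinsurer attach to every ceded unit the same zero-mean side bet, independent of claims and asset returns. The premium stays linear and the insurers' equilibrium stays unique. We compare this noisy treaty with all noise-free nonlinear tariffs, each evaluated at its most favorable equilibrium.

For a mean field of insurers who differ only in their expected claim rates, the comparison is governed by $\vartheta=\theta-\gamma/(2\gamma^L)$. Here $\theta$ is the relative performance parameter, and $\gamma,\gamma^L$ are the risk tolerances of the insurers and the reinsurer. If $\vartheta\le2/3$, noise never beats the best tariff. If the claim correlation $\rho$ is at most $1/2$, this constant is sharp and there is a second threshold. For $2/3<\vartheta\le3/4$, noise wins for some claim-rate distribution, but only by a bounded factor. The supremum of this factor is $1+1/(3(1-\rho))$ at $\vartheta=3/4$ and is infinite for every $\vartheta>3/4$.

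For any $\rho$ and any fixed bounded nondegenerate distribution, the optimal noisy treaty is unique and explicit once $\vartheta$ is close to $1$. As $\vartheta\to1$, its value approaches that of insurer-specific premiums. The mean field values of noisy treaties and of tariffs are limits of their finite-player counterparts. For finitely many insurers with heterogeneous preferences and nonnegative parameters $\vartheta^i$, an explicit criterion decides whether noise can outperform even insurer-specific premiums.

## 1. Introduction

Reinsurance is bought to remove risk, so a reinsurer seems to have no reason to add unrelated risk to its treaty. Relative performance concerns weaken this argument. A risk carried by every cedent barely affects the standing of an insurer that cedes as much as its peers. It does affect an insurer that stays out. A seller to the whole market may therefore be able to use such a risk to keep its best customers from leaving.

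Stackelberg pricing of reinsurance is studied in [5], and relative performance games with exponential utility in [3, 9, 14]. Hu and Kong [11] combine the two, with one reinsurer charging a common premium to heterogeneous insurers. They identify a spillover through the population's exposure to a common claim shock. A common premium is costly to the reinsurer, because insurers with high expected claims cede the most. Their subsequent paper [12] reduces this cost through pricing classes, with insurer-specific rates as the benchmark. In both papers the common shock is given. We ask whether the reinsurer would want to create one.

Related ideas appear in contract theory. A seller may degrade a product to discriminate among buyers [8], or use lotteries to relax incentive constraints [1], notably when buyers differ in risk aversion [15]. In our main theorem only one treaty is sold and all insurers have the same risk tolerance. The mechanism is closer to that of [13, 19], where a seller profits from harming those who do not trade; see also [4]. Relative wealth concerns are known to produce herding into common risks [7] and pay contracts that load on common shocks [6]. Our benchmark is the nonlinear pricing problem of [17, 18], and our extreme example is modeled on the no-trade condition of [10]. To our knowledge, none of these works determines when linearly priced noise beats nonlinear pricing, or by how much.

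We make three contributions. First, we show that the follower equilibrium is unique at every noise level. For finite populations with nonnegative parameters $\vartheta^i$, we characterize when one noisy treaty can outperform insurer-specific premiums.

Second, for a mean field with heterogeneity only in claim rates, we prove that noise never beats the best tariff when $\vartheta\le2/3$. When $\rho\le1/2$, we prove that $2/3$ is exactly the threshold for an advantage and $3/4$ is exactly the threshold for an unbounded advantage. This is our main result, Theorem 3.3. Its proof rests on a lower bound for the dispersion of cessions at any optimum that uses noise, and on a tariff constructed from the ranks of the claim rates.

Third, in the same setting, we solve the noisy Stackelberg problem explicitly for $\vartheta$ near $1$ and prove convergence of the finite-player values.

Section 2 treats the finite-player game and Section 3 the mean field game. Section 4 connects them, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the appendices.

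## 2. Finite-Player Stackelberg–Nash Game

### 2.1. Model Formulation and Equilibrium Concept

Let $N\ge2$, and let $W^0,W^1,\dots,W^N,W^*$ be independent standard Brownian motions on $[0,T]$. As in [11], insurer $i$ has claims
$$dC^i_t=a^i\,dt-v^{i,0}\,dW^0_t-v^i\,dW^i_t,\qquad a^i,\,v^{i,0},\,v^i>0 .$$
It cedes a constant proportion $c^i\in[0,1]$, so its retention is $1-c^i$.

A *contract* is a pair $(P,\beta)$, where $\beta\ge0$ and $P:[0,1]\to\mathbb R\cup\{+\infty\}$ is Borel with $P(0)=0$. An insurer ceding $c^i$ pays $P(c^i)\,dt$ and receives $c^i(dC^i_t+\beta\,dW^*_t)$. The wealth processes are
$$
\begin{aligned}
dX^i_t&=(1+\eta^i)a^i\,dt-(1-c^i)\,dC^i_t-P(c^i)\,dt+c^i\beta\,dW^*_t+\pi^i\,dR^i_t,\\
dX^L_t&=\frac1N\sum_{i=1}^N\big(P(c^i)\,dt-c^i\,dC^i_t-c^i\beta\,dW^*_t\big)+\pi^L\,dR^L_t .
\end{aligned}
$$
Here $\eta^i$ is a safety loading and $\pi^i,\pi^L$ are constant investments. The returns $R^i,R^L$ are those of [11] and are independent of all the $W$'s. The reinsurer bears the other side of the bet and cannot hedge it.

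Write $\langle f\rangle=N^{-1}\sum_jf^j$. Insurer $i$ maximizes $\mathbb E[-\exp(-(X^i_T-\theta^i\langle X_T\rangle)/\gamma^i)]$, where $\gamma^i>0$ and $\theta^i\in[0,1]$. The reinsurer maximizes $\mathbb E[-\exp(-X^L_T/\gamma^L)]$, where $\gamma^L>0$.

Terminal wealth is Gaussian, so these objectives reduce to mean–variance criteria. The investment terms separate and do not depend on the contract, and we omit them. Put $\bar c=\langle c\rangle$ and $V=\langle(1-c)v^0\rangle$. Per unit time, and up to terms it cannot affect, insurer $i$ maximizes
$$
-\Big(1-\frac{\theta^i}N\Big)\big(P(c^i)-c^ia^i\big)-\frac1{2\gamma^i}\Big[\big((1-c^i)v^{i,0}-\theta^iV\big)^2+\Big(1-\frac{\theta^i}N\Big)^2(1-c^i)^2(v^i)^2+\beta^2(c^i-\theta^i\bar c)^2\Big].\tag{2.1}
$$
The reinsurer maximizes
$$
J^N=\langle P(c)-ca\rangle-\frac1{2\gamma^L}\Big[\langle cv^0\rangle^2+\frac1N\langle c^2v^2\rangle+\beta^2\bar c^2\Big].\tag{2.2}
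$$

**Definition 2.1.** A *noisy treaty* has $P(y)=py$ with $p\in\mathbb R$, and $\beta\ge0$. A *tariff* has $\beta=0$ and arbitrary $P$. The values $\mathcal V^{\mathrm{noise},N}$ and $\mathcal V^{\mathrm{tar},N}$ are the suprema of $J^N$ over the respective contracts and their pure follower Nash equilibria. The value $\mathcal V^{\mathrm{ind},N}$ is defined likewise, with $\beta=0$ and insurer-specific linear premiums $p^i\in\mathbb R$.

Both classes contain the contract of [11]. Tariffs also include quantity discounts, fixed fees, cession limits and menus of quota shares.

### 2.2. Follower Nash Equilibrium Response

Set $D^i=(v^{i,0})^2+(1-\theta^i/N)(v^i)^2$. For a given profile $c$, define
$$
u^i(y)=y\big(\gamma^ia^i+D^i-\theta^iv^{i,0}V+\theta^i\beta^2\bar c\big)-\tfrac12(D^i+\beta^2)y^2-\gamma^iP(y).
$$
Let $\Pi$ denote projection onto $[0,1]$.

**Proposition 2.2 (Follower NE).** *If insurer $i$ deviates from $c^i$ to $y$, the change in (2.1) is a positive multiple of*
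$$
u^i(y)-u^i(c^i)+\frac{\theta^i}{2N}\big((v^{i,0})^2+\beta^2\big)(y-c^i)^2.\tag{2.3}
$$
*For any linear premiums $p^1,\dots,p^N$ and any $\beta\ge0$, there is exactly one follower equilibrium. It is characterized by*
$$
c^i=\Pi\Big(\frac{\gamma^i(a^i-p^i)+D^i-\theta^iv^{i,0}V+\theta^i\beta^2\bar c}{D^i+\beta^2}\Big).\tag{2.4}
$$

*Proof.* See Appendix A.1.

Noise pulls each cession toward $\theta^i\bar c$. It restrains the insurers that cede the most and draws in those that cede the least. It also makes declining costly: the last term of (2.1) does not vanish at $c^i=0$.

### 2.3. Leader's Problem and Insurer-Specific Premiums

Define
$$
\vartheta^i=\theta^i-\frac{\gamma^i}{2\gamma^L},\qquad \Lambda=\frac12\Big(\langle\vartheta\rangle+\sqrt{\langle\gamma\rangle\langle\vartheta^2/\gamma\rangle}\Big).
$$
The parameter $\vartheta^i$ is the relative performance concern net of the reinsurer's cost of carrying the bet.

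**Proposition 2.3 (Noise versus insurer-specific premiums).** *Fix all parameters except the claim rates, and suppose $\vartheta^i\ge0$ for all $i$.*

1. *If $\Lambda\le1$, then $\mathcal V^{\mathrm{noise},N}\le\mathcal V^{\mathrm{ind},N}$ for all claim rates.*
2. *If $\Lambda>1$, then $\mathcal V^{\mathrm{noise},N}$ is unbounded as the claim rates vary. In contrast, equilibrium values with $\beta=0$ are bounded above uniformly in the claim rates, even with insurer-specific nonlinear tariffs.*

*Proof.* See Appendix A.2.

With a common $\theta$ and $\gamma^L\to\infty$, we have $\Lambda\to\frac\theta2(1+\sqrt{\langle\gamma\rangle\langle1/\gamma\rangle})$. Thus any $\theta>0$ can lead to the second case if risk tolerances are sufficiently dispersed. With common preferences, $\Lambda=\vartheta<1$, and the relevant comparison is with contracts that are offered to all insurers alike.

## 3. Stackelberg Mean Field Game

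### 3.1. Mean Field Formulation and Equilibrium Concept

From now on, all insurers share the parameters $(\gamma,\theta,v^0,v)$, and $\xi=\gamma a$ has a compactly supported law $F$. Put
$$
D=(v^0)^2+v^2,\quad \rho=\frac{(v^0)^2}D,\quad m=D-\theta(v^0)^2,\quad \vartheta=\theta-\frac\gamma{2\gamma^L},\quad B=\vartheta(v^0)^2 .
$$
Thus $\rho$ is the correlation between two insurers' claims. We will use
$$
\vartheta<1,\qquad 0<m\le D,\qquad m+B\le D.\tag{3.1}
$$

The mean field model is obtained by deleting the terms of order $1/N$. A *follower equilibrium* is a Borel cession $c=c(\xi)$, with mean $\bar c$, that almost surely maximizes
$$
y\mapsto y\big(\xi+m+\theta((v^0)^2+\beta^2)\bar c\big)-\tfrac12(D+\beta^2)y^2-\gamma P(y)\tag{3.2}
$$
over $[0,1]$. The reinsurer receives
$$
J=\mathbb E[P(c)-ca]-\frac{(v^0)^2+\beta^2}{2\gamma^L}\,\bar c^2 .
$$
The values $\mathcal V^{\mathrm{noise}}(F)$ and $\mathcal V^{\mathrm{tar}}(F)$ are defined as before. A translation of $F$ is absorbed by a linear term in $P$, so the location of its support is irrelevant.

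### 3.2. Follower Response and Reduced Objectives

For $t\in\mathbb R$, $K\ge D$ and $\lambda<1$, write $x=\xi-t$ and $c=\Pi(x/K)$, and define
$$
\Phi_\lambda(t,K)=m\bar c-\mathbb E[cx]+\big(B+\lambda(K-D)\big)\bar c^2.\tag{3.3}
$$
The model corresponds to $\lambda=\vartheta$. Other values of $\lambda$, with $m$ and $B$ held fixed, will be used for comparison.

Let $\mathcal G$ be the set of nondecreasing functions $g:\mathbb R\to[0,1]$ that vanish on some left half-line. For $g\in\mathcal G$, put $\bar g=\mathbb Eg(\xi)$ and $U_g(s)=\int_{-\infty}^sg$, and define
$$
\Psi(g)=m\bar g+B\bar g^2-\tfrac D2\,\mathbb E[g(\xi)^2]-\mathbb E\,U_g(\xi),\qquad \Psi^*=\sup_{\mathcal G}\Psi .
$$

**Proposition 3.1 (Reduced objectives).** *Each noisy treaty has a unique follower equilibrium $c=\Pi((\xi-t)/K)$. Treaties correspond to pairs $(t,K)$ through*
$$
K=D+\beta^2,\qquad \gamma p=t+m+\theta((v^0)^2+\beta^2)\bar c.\tag{3.4}
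$$
*For each $\lambda<1$, the function $\Phi_\lambda$ attains a positive maximum. Moreover,*
$$
\gamma\mathcal V^{\mathrm{noise}}=\max\Phi_\vartheta,\qquad \gamma\mathcal V^{\mathrm{tar}}=\Psi^*>0 .
$$

*Proof.* See Appendix B.1.

The next result restricts the cessions at an optimum. It requires no regularity of $F$.

**Proposition 3.2 (Volume and dispersion).** *Let $(t,K)$ maximize $\Phi_\lambda$, and let $S=\mathbb P(c>0)$. Then $0<\bar c\le S/2$. If $K>D$, then also*
$$
\mathbb E[c^2]\ge\Big(\frac2S-\lambda\Big)\bar c^2.\tag{3.5}
$$

*Proof.* See Appendix B.2.

### 3.3. Leader's Problem and Sharp Thresholds

We measure the largest possible advantage of noise by
$$
\Gamma=\sup_F\frac{\mathcal V^{\mathrm{noise}}(F)}{\mathcal V^{\mathrm{tar}}(F)},
$$
where the supremum is over compactly supported laws and all other parameters are fixed.

**Theorem 3.3 (Two thresholds).**

1. *If $\vartheta\le2/3$, then $\Gamma\le1$. More precisely, for every $F$, some convex quadratic tariff with a unique follower equilibrium earns at least $\mathcal V^{\mathrm{noise}}(F)$.*
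2. *If $\rho\le1/2$ and $2/3<\vartheta\le3/4$, then*
$$
1<1+\frac{\big(\sqrt{1-\vartheta}-\sqrt{3-4\vartheta}\big)^2}{\vartheta(1-\rho)}\ \le\ \Gamma\ \le\ 1+\frac{12\vartheta-8}{3-4\vartheta\rho}.\tag{3.6}
$$
*In particular, $\Gamma=1+\dfrac1{3(1-\rho)}$ at $\vartheta=3/4$.*
3. *If $\rho\le1/2$ and $\vartheta>3/4$, then $\Gamma=\infty$.*

*Proof.* See Appendices B.3 and B.4.

The first threshold has a short explanation. A quadratic tariff can induce the same cessions as a noisy treaty, and it changes $\gamma J$ by $\frac12\beta^2(\mathbb E[c^2]-2\vartheta\bar c^2)$. At an optimum with noise, (3.5) bounds this below by $\frac12\beta^2(2-3\vartheta)\bar c^2$.

Beyond the second threshold, noise keeps open markets that adverse selection would nearly close. Along a sequence of laws approaching an exponential distribution, the value of the best tariff tends to zero while the noisy value stays bounded away from zero.

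**Remark 3.4.** The bet must be common. With an independent bet for each insurer, the objective would be $\Phi_0$, and $\Phi_0\le\Phi_{2/3}\le\Psi^*$ by Appendix B.3.

The linear premium also matters. An all-or-nothing noisy contract can earn $(\vartheta-\frac12)\beta^2/\gamma+O(1)$ as $\beta\to\infty$, but it then has a second equilibrium in which nobody cedes. The advantage in Theorem 3.3 does not depend on equilibrium selection.

For strong relative concerns, the leader's problem has a closed-form solution.

**Proposition 3.5 (Explicit Stackelberg equilibrium).** *Fix $\gamma,v^0,v$ and a compactly supported $F$ with standard deviation $\sigma>0$. There is $\vartheta_0<1$ such that, whenever $(\theta,\gamma^L)$ satisfies $\vartheta>\vartheta_0$, the optimal noisy treaty is unique. It is given by (3.4) and*
$$
\bar c=\frac{m-2\sigma\sqrt{1-\vartheta}}{2\vartheta v^2},\qquad \beta^2=\frac{\sigma}{\bar c\sqrt{1-\vartheta}}-D,\qquad c=\bar c\Big(1+\sqrt{1-\vartheta}\;\frac{\xi-\mathbb E\xi}\sigma\Big).\tag{3.7}
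$$
*Its value is*
$$
\mathcal V^{\mathrm{noise}}=\frac{(m-2\sigma\sqrt{1-\vartheta})^2}{4\gamma\vartheta v^2}.\tag{3.8}
$$

*Proof.* See Appendix B.5.

For comparison, type-specific linear premiums that induce a cession $c$ earn at most $(m\bar c+B\bar c^2-D\,\mathbb E[c^2])/\gamma$, and this amount is attainable, as in Appendix A.2. A constant cession maximizes it, giving
$$
\mathcal V^{\mathrm{ind}}=\frac{m^2}{4\gamma(D-B)}.
$$
Both this value and (3.8) tend to $v^2/(4\gamma)$ as $\vartheta\to1$. In that limit, one noisy treaty recovers the entire gain from the classification studied in [12], without classifying any insurer.

## 4. Convergence from the Finite-Player Game to the Mean Field Game

**Theorem 4.1 (Convergence of values).** *Let all insurers share $(\gamma,\theta,v^0,v)$. Suppose the numbers $\xi^{i,N}=\gamma a^{i,N}$ lie in a fixed compact interval and their empirical laws converge weakly to $F$. Then*
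$$
\mathcal V^{\mathrm{noise},N}\to\mathcal V^{\mathrm{noise}}(F),\qquad \mathcal V^{\mathrm{tar},N}\to\mathcal V^{\mathrm{tar}}(F).
$$

*Proof.* See Appendix C.

Since $\mathcal V^{\mathrm{tar}}(F)>0$, the ratios also converge. Applying this to the laws in Theorem 3.3 gives the following.

**Corollary 4.2.** *Suppose $\rho\le1/2$ and $\vartheta>2/3$. For all sufficiently large $N$, there are claim rates for which $\mathcal V^{\mathrm{noise},N}>\mathcal V^{\mathrm{tar},N}$. If $\vartheta>3/4$, the ratio can be made to exceed any prescribed number for all sufficiently large $N$.*

## 5. Numerical Illustrations

For $\rho=1/5$, Theorem 3.3 gives the following bounds.

| $\vartheta$ | $\le2/3$ | $0.70$ | $0.74$ | $3/4$ | $>3/4$ |
|---|---|---|---|---|---|
| $\Gamma$ | $\le1$ | $[1.018,\,1.164]$ | $[1.162,\,1.366]$ | $17/12$ | $\infty$ |

For a specific market, take $\gamma=\theta=1$, $\gamma^L=5$, $v^0=0.3$ and $v=0.7$, so that $\vartheta=0.9$. Let $a$ be uniform on an interval of length $mD/(D-B)\approx0.570$. This is the case $w=1/2$ of Appendix B.4, in which an ordinary common premium is optimal among all tariffs. The treaty (3.7) is feasible here and gives the second row below.

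| Contract | $\beta$ | $p-\mathbb Ea$ | Cessions | $J$ |
|---|---|---|---|---|
| Best tariff | $0$ | $0.249$ | $[0,\,0.982]$ | $0.0737$ |
| Noisy treaty (3.7) | $0.780$ | $0.276$ | $[0.198,\,0.677]$ | $0.0845$ |

The riskier treaty sells at a higher premium and raises the reinsurer's certainty equivalent by about $15\%$. Insurers with the lowest expected claims, who previously ceded nothing, now cede about one fifth of their business.

## 6. Conclusion

Relative performance concerns can make a reinsurer prefer to sell a riskier product. For a mean field of insurers differing only in claim rates, with claim correlation at most $1/2$, linearly priced noise can beat every tariff exactly when $\vartheta>2/3$. Its advantage is unbounded exactly when $\vartheta>3/4$.

We have not determined the exact value of $\Gamma$ strictly between the thresholds. For $\rho>1/2$, part 1 of Theorem 3.3 and Proposition 3.5 remain valid, but we have not located the thresholds. All results concern constant controls and a single reinsurer. Whether profitable noise survives competition among reinsurers is a natural next question.

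## Appendix A. Proofs in Section 2

### A.1. Proof of Proposition 2.2

Multiply (2.1) by $\gamma^i/(1-\theta^i/N)$. Apart from the term $-\gamma^iP$, the result is quadratic in insurer $i$'s cession. Using $\partial V/\partial c^i=-v^{i,0}/N$ and $\partial\bar c/\partial c^i=1/N$, its first derivative at $c^i$ is
$$
\gamma^ia^i+D^i(1-c^i)-\theta^iv^{i,0}V-\beta^2(c^i-\theta^i\bar c).\tag{A.1}
$$
Its second derivative is $-(1-\theta^i/N)((v^{i,0})^2+(v^i)^2+\beta^2)$. Comparing with $u^i$ gives (2.3).

For a linear premium the criterion is strictly concave, and its first-order condition is (2.4). Put $e^i=(v^{i,0},\beta)\in\mathbb R^2$ and $Y=\langle ce\rangle$. Then
$$
-v^{i,0}V+\beta^2\bar c=e^i\cdot Y-v^{i,0}\langle v^0\rangle .
$$
Substituting (2.4) into $Y=\langle ce\rangle$ gives a fixed-point equation on $\mathbb R^2$. Its Lipschitz constant is at most $\langle\theta|e|^2/(D+\beta^2)\rangle$. This is less than one because $D^i>(v^{i,0})^2$. Banach's theorem gives existence and uniqueness. $\square$

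### A.2. Proof of Proposition 2.3

For $c\in[0,1]^N$, define
$$
H(c)=\Big\langle\frac{c\,(D(1-c)-\theta v^0V)}\gamma\Big\rangle-\frac{\langle cv^0\rangle^2+\langle c^2v^2\rangle/N}{2\gamma^L},\qquad Q(c)=\bar c\Big\langle\frac{\vartheta c}\gamma\Big\rangle-\Big\langle\frac{c^2}\gamma\Big\rangle .
$$
In an equilibrium with linear premiums, (A.1) is at least $\gamma^ip^i$ whenever $c^i>0$. Multiplying by $c^i/\gamma^i$ and averaging gives
$$
J^N\le H(c)+\beta^2Q(c),\tag{A.2}
$$
with equality if (A.1) equals $\gamma^ip^i$ for all $i$. With $\beta=0$, insurer-specific premiums achieve this equality for any $c$. Hence $\mathcal V^{\mathrm{ind},N}=\max H$.

Use the inner product $(f,g)=\langle fg/\gamma\rangle$, so that $Q(c)=(c,\gamma)(c,\vartheta)-(c,c)$. The quadratic form $(c,\gamma)(c,\vartheta)$ has largest eigenvalue
$$
\tfrac12\big((\gamma,\vartheta)+\|\gamma\|\,\|\vartheta\|\big)=\Lambda .
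$$
If $\Lambda\le1$, then $Q\le0$, and part 1 follows.

If $\Lambda>1$, the corresponding eigenvector $\gamma/\|\gamma\|+\vartheta/\|\vartheta\|$ has positive entries. Scale it to obtain $c\in(0,1)^N$ with $Q(c)>0$. Given $\beta$ and $p$, choose each $a^i$ so that (A.1) equals $\gamma^ip$. These rates are positive for large $p$, and $c$ is the equilibrium. Equality holds in (A.2), so $J^N\to\infty$ as $\beta\to\infty$.

When $\beta=0$, compare (2.1) at equilibrium with its value at $c^i=0$. This bounds $P(c^i)-c^ia^i$ above by a constant independent of the tariffs and the claim rates. $\square$

## Appendix B. Proofs in Section 3

### B.1. Proof of Proposition 3.1

*Noisy treaties.* The maximizer of (3.2) is $\Pi((\xi-t)/K)$, with $t$ given by (3.4). The resulting equation for $\bar c$ is a contraction with constant $\theta((v^0)^2+\beta^2)/K<1$. Conversely, each $(t,K)$ determines a treaty through (3.4). Substitution gives $\gamma J=\Phi_\vartheta(t,K)$.

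*Existence of a maximum.* Write $A=B+\lambda(K-D)$. By (3.1), $K-A\ge D-B\ge m$. Since $cx=Kc^2+(x-K)_+$,
$$
\Phi_\lambda\le m\bar c-(K-A)\bar c^2-K\operatorname{Var}(c)\le\frac{m^2}{4(K-A)}.\tag{B.1}
$$
The right side tends to zero as $K\to\infty$.

Let $\underline\xi$ and $\bar\xi$ be the endpoints of the support of $F$. For $K=D$ and $t=\bar\xi-\delta$, we have $0<\bar c\le\delta/D$. Hence $\Phi_\lambda\ge\bar c\,(m-\delta-|B|\delta/D)>0$ for small $\delta>0$. This contract is also a tariff, so $\mathcal V^{\mathrm{tar}}>0$.

Finally, $\Phi_\lambda$ vanishes for $t\ge\bar\xi$ and increases in $t$ for $t\le\underline\xi-K$. The maximization therefore reduces to a compact set, on which $\Phi_\lambda$ is continuous.

*Tariffs.* We use the standard convex-analytic argument [17, 18]. Given a tariff equilibrium, let $U(s)$ be the supremum of (3.2) at $\xi=s$. Then $U$ is finite, convex and nonnegative, with slopes in $[0,1]$, and $c(\xi)\in\partial U(\xi)$ almost surely. Eliminating $P$ gives
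$$
\gamma J=m\bar c+B\bar c^2-\tfrac D2\,\mathbb E[c^2]-\mathbb E\,U(\xi).\tag{B.2}
$$
Choose a selection $g$ of $\partial U$ that equals $c$ almost surely, and reset it to zero below $\underline\xi$. Then $g\in\mathcal G$ and $U_g\le U$ on the support. Thus $\gamma J\le\Psi(g)$.

Conversely, for $g\in\mathcal G$, let $U_g^*$ be the convex conjugate of $U_g$, and set
$$
\gamma P(y)=y\big(m+\theta(v^0)^2\bar g\big)-\tfrac D2y^2+U_g^*(y).\tag{B.3}
$$
Then $P(0)=-\inf U_g/\gamma=0$. When $\bar c=\bar g$, criterion (3.2) equals $y\xi-U_g^*(y)$. This is maximized at $g(\xi)$, with value $U_g(\xi)$. So $g$ is an equilibrium and $\gamma J=\Psi(g)$. $\square$

### B.2. Proof of Proposition 3.2

The maximum is positive, so $\bar c>0$. All derivatives below are one-sided, and dominated convergence justifies them even if $F$ has atoms.

*Raising $t$.* Let $S_1=\mathbb P(0<x\le K)$. The right derivatives of $\bar c$ and $\mathbb E[cx]$ in $t$ are $-S_1/K$ and $-(2\bar c-S+S_1)$. Optimality gives
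$$
2\bar c-S\le\frac{S_1}K\,(m+2A\bar c-K).\tag{B.4}
$$
Recall that $m+A\le K$ and $0<m\le K$. If $2\bar c>1$, the right side of (B.4) is at most $(S_1A/K)(2\bar c-1)<2\bar c-1$, a contradiction. Hence $2\bar c\le1$. It follows that $m+2A\bar c\le m+A_+\le K$, and (B.4) gives $2\bar c\le S$.

*Lowering $K$.* Suppose $K>D$. The event $E=\{0<x<K\}$ has positive probability, since otherwise $\bar c=S$. Let $\tau=\mathbb E[c\mid E]\in(0,1)$, and move along $(t+\tau s,K-s)$ for small $s\ge0$.

Cessions outside $E$ do not change. On $E$, their derivative at $s=0$ is $(c-\tau)/K$. Thus $\bar c$ has derivative zero, and optimality gives
$$
-\mathbb E[c(c-\tau);E]+\tau\bar c-\lambda\bar c^2\le0 .
$$
Put $\delta=(1-\tau)\,\mathbb P(x\ge K)\ge0$. Then $\bar c=\tau S+\delta$ and $\mathbb E[c(c-\tau);E]=\mathbb E[c^2]-\tau\bar c-\delta$. Therefore
$$
\mathbb E[c^2]+\lambda\bar c^2\ge2\tau\bar c+\delta=\frac{2\bar c^2}S+\delta\Big(1-\frac{2\bar c}S\Big)\ge\frac{2\bar c^2}S .\qquad\square
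$$

### B.3. Proof of Theorem 3.3: Upper Bounds

**Step 1: $\max\Phi_\lambda\le\Psi^*$ for $\lambda\le2/3$.** Take a maximizer $(t,K)$, and let $g(s)=\Pi((s-t)/K)$. Then $U_g(\xi)=Kc^2/2+(x-K)_+$, so
$$
\Psi(g)-\Phi_\lambda(t,K)=\tfrac12(K-D)\big(\mathbb E[c^2]-2\lambda\bar c^2\big)\ge\tfrac12(K-D)(2-3\lambda)\bar c^2\ge0 .
$$
Here we used (3.5) when $K>D$.

For this $g$, the tariff (B.3) is a linear function plus $(K-D)y^2/(2\gamma)$. Its equilibrium equation for $\bar c$ is a contraction with constant $\theta(v^0)^2/K<1$. This proves part 1.

For $\lambda=3/4$ we need a different tariff. The following lemma uses a Cauchy–Schwarz bound on quantile functions, in the manner of Moriguti [16].

**Lemma B.1.** *Let $x$ be a bounded, strictly positive random variable, and let $K>0$ and $w\in(0,1/2]$. There is a nondecreasing $h:\mathbb R\to[0,1/w]$, vanishing on $(-\infty,0]$, such that*
$$
\mathbb Eh(x)=1,\qquad \mathbb E[h(x)^2]\le\frac2{1+w},\qquad \mathbb E\int_0^xh\le\frac{\operatorname{sd}(x\wedge K)}{\sqrt{1-w^2}}+\frac{\mathbb E(x-K)_+}w .
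$$

*Proof.* Let $\alpha=w/(1-w)$. On $[0,1]$, define $k(s)=(1-(1-s)^\alpha)/w$ and $\varphi(s)=(1-s)k(s)$. Direct integration gives
$$
\int_0^1k=1,\qquad\int_0^1k^2=\frac2{1+w},\qquad\int_0^1\varphi'=0,\qquad\int_0^1(\varphi')^2=\frac1{1-w^2}.
$$
Let $F_x$ and $Q_x$ be the distribution and quantile functions of $x$. Define $h(y)$ as the average of $k$ over $[F_x(y-),F_x(y)]$, or as $k(F_x(y))$ if this interval is a point. The first two claims follow, the second by Jensen's inequality.

Since $h=k\circ F_x$ outside a countable set, $\mathbb E\int_0^xh=\int_0^\infty\varphi(F_x(y))\,dy$. The integral over $[K,\infty)$ is at most $\mathbb E(x-K)_+/w$. Since $\varphi(1)=0$, Fubini's theorem gives
$$
\int_0^K\varphi(F_x(y))\,dy=-\int_0^1\varphi'(s)\,(Q_x(s)\wedge K)\,ds .
$$
Subtract the mean of $Q_x\wedge K$, which is allowed because $\int\varphi'=0$, and apply Cauchy–Schwarz. $\square$

**Step 2: if $0\le B\le D/2$, then**
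$$
\max\Phi_{3/4}\le\Big(1+\frac1{3-4B/D}\Big)\Psi^*.\tag{B.5}
$$
Take a maximizer $(t,K)$ of $\Phi_{3/4}$. Conditionally on $\{x>0\}$, let $w$ be the mean of $c$, let $s$ be the standard deviation of $x\wedge K=Kc$, and let $Z$ be the mean of $(x-K)_+$. Proposition 3.2 gives $w=\bar c/S\in(0,1/2]$. Put
$$
b=\frac{BS}D\in\big[0,\tfrac12\big],\qquad r=\frac{3/4-b}{1-b}\in\big[\tfrac12,\tfrac34\big].
$$
The conditional mean of $cx$ is $Kw^2+s^2/K+Z$. Using $S\le1$ and $Kw^2/4+s^2/K\ge ws$, we obtain
$$
0<\frac{\Phi_{3/4}(t,K)}S\le w(m-s)-r(1-b)Dw^2-Z=:\Delta .
$$
Since $m\le D-B\le D(1-b)$, positivity of $\Delta$ implies
$$
s\le D(1-b)(1-rw)\le2Dr(1-w).\tag{B.6}
$$
The second inequality is affine in $w$, so it suffices to check the endpoints. At $w=0$ it is equivalent to $b^2\le1/2$, and at $w=1/2$ to $4b^2\le1+b$. Both hold for $b\in[0,1/2]$.

Apply Lemma B.1 to the conditional law of $x$, and take $g(\xi)=rw\,h(\xi-t)$. Then $g\in\mathcal G$ and
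$$
\frac{\Psi(g)}{rS}\ge mw+rbDw^2-\frac{rDw^2}{1+w}-\frac{ws}{\sqrt{1-w^2}}-Z .
$$
Subtract $\Delta$ and use $(1-w^2)^{-1/2}-1\le w^2/(2(1-w^2))$. By (B.6),
$$
\frac{\Psi(g)}{rS}-\Delta\ge\frac{rDw^3}{1+w}-\frac{sw^3}{2(1-w^2)}=\frac{w^3\big(2Dr(1-w)-s\big)}{2(1-w^2)}\ge0 .
$$
Hence $\Psi^*\ge r\max\Phi_{3/4}$. Since $1/r=1+1/(3-4b)$ and $b\le B/D$, this proves (B.5).

**Step 3: interpolation.** Let $\rho\le1/2$ and $2/3<\vartheta\le3/4$, so that $B/D=\vartheta\rho\in[0,1/2]$. Since $\Phi_\lambda$ is affine in $\lambda$,
$$
\Phi_\vartheta=(9-12\vartheta)\,\Phi_{2/3}+(12\vartheta-8)\,\Phi_{3/4}.
$$
Steps 1 and 2 give the upper bound in (3.6). $\square$

### B.4. Proof of Theorem 3.3: Lower Bounds

Assume $\rho\le1/2$ and $\vartheta>2/3$. In this subsection, put $b=B/D=\vartheta\rho\in[0,1/2]$.

**Step 1: a family of laws.** For $w\in(0,1/2]$, set
$$
\alpha=\frac w{1-w},\qquad \ell=\frac m{1-2bw},\qquad u_w=\frac{\ell w}D .
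$$
By (3.1), $\ell\le m/(1-b)\le D$. Let $F_w$ be the law on $[0,\ell/\alpha]$ with
$$
\mathbb P(\xi>y)=(1-\alpha y/\ell)^{1/\alpha}.
$$
Its inverse hazard rate is $\ell-\alpha y$. Its mean is $\ell(1-w)$ and its variance is $\sigma^2=\ell^2(1-w)^3/(1+w)$.

By Fubini's theorem, every $g\in\mathcal G$ satisfies
$$
\Psi(g)\le\mathbb E[g(\xi)(m-\ell+\alpha\xi)]+B\bar g^2-\tfrac D2\,\mathbb E[g(\xi)^2],
$$
with equality if $g$ vanishes on $(-\infty,0)$. The right side is concave on $L^2(F_w)$ because $B\le D/2$. It is stationary at $g(\xi)=\alpha\xi/D$, since this function has mean $u_w$ and $m-\ell+2Bu_w=0$. Its values on the support lie in $[0,1]$, so it extends to a member of $\mathcal G$. Consequently,
$$
\Psi^*=D\Big(\frac1{1+w}-b\Big)u_w^2.\tag{B.7}
$$

**Step 2: a noisy treaty.** For any law with variance $\sigma^2$, suppose $u+(\xi-\mathbb E\xi)/K\in[0,1]$ almost surely. At $t=\mathbb E\xi-Ku$, definition (3.3) becomes
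$$
\Phi_\lambda=mu-(\lambda D-B)u^2-(1-\lambda)Ku^2-\frac{\sigma^2}K.\tag{B.8}
$$
For $F_w$ with $w<1/2$, put $d=1-2w$ and
$$
\lambda=1-\frac1{4(1-w^2)}\in\Big(\frac23,\frac34\Big),\qquad G=\frac{(1+w)^{-1}-b}{\lambda-b}=1+\frac{d^2(1-\lambda)}{\lambda-b}.
$$
Assume for now that $\lambda-b\ge1-\lambda$, so that $G\le1+d^2$. Choose
$$
u=Gu_w,\qquad K=\frac\sigma{u\sqrt{1-\lambda}}=\frac{2D(1-w)^2}{Gw}.
$$
This choice is feasible, for the following three reasons.

- We have $K\ge D$, because $2(1-w)^2-w=d(2-w)\ge wd^2$.
- The lowest cession is $u\big(1-\frac1{2(1-w)}\big)\ge0$.
- The highest cession is $G\frac\ell D\big(1-\frac d2\big)\le(1+d^2)\big(1-\frac d2\big)=1-\frac d2(1-d)^2\le1$.

Moreover,
$$
m-2\sigma\sqrt{1-\lambda}=m-\ell\,\frac{1-w}{1+w}=2Du_w\Big(\frac1{1+w}-b\Big).
$$
Thus (B.7) and (B.8) give $\Phi_\lambda=G\Psi^*$.

**Step 3: part 2.** If $2/3<\vartheta<3/4$, choose $w$ so that $\lambda=\vartheta$. Equivalently, $2w\sqrt{1-\vartheta}=\sqrt{3-4\vartheta}$. The assumption of Step 2 holds because $\lambda-b\ge\vartheta/2\ge1-\vartheta$. Hence $\Gamma\ge G$, and $G$ is the lower bound in (3.6).

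If $\vartheta=3/4$, then $b\le3/8$, so the assumption holds for small $w$. Since $\Phi_{3/4}\ge\Phi_\lambda$, we again have $\Gamma\ge G$. Letting $w\downarrow0$ gives $\Gamma\ge1+1/(3(1-\rho))$.

**Step 4: part 3.** Let $\vartheta>3/4$. As $w\downarrow0$, formula (B.7) gives $\Psi^*\to0$. The laws $F_w$ converge weakly to the exponential law with mean $m$, and their second moments are bounded.

Evaluate (3.3) under this exponential law at $t=-m$. Then $\mathbb Ex=2m$, $\mathbb E[x^2]=5m^2$ and $Kc=x\wedge K$. Therefore
$$
\lim_{K\to\infty}K\,\Phi_\vartheta(-m,K)=2m^2-5m^2+4\vartheta m^2=(4\vartheta-3)m^2>0 .
$$
Fix $K\ge D$ with $\Phi_\vartheta(-m,K)>0$. The integrands in (3.3) are continuous with at most linear growth. By uniform integrability, the values under $F_w$ converge to this positive number. Hence $\mathcal V^{\mathrm{noise}}(F_w)/\mathcal V^{\mathrm{tar}}(F_w)\to\infty$. $\square$

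### B.5. Proof of Proposition 3.5

As $\vartheta\to1$, also $\theta\to1$, so $m\to v^2$ and $D-B\to v^2$.

For $\lambda=\vartheta$, we have $\lambda D-B=\vartheta v^2$. Maximize the right side of (B.8) over $u,K>0$, first in $K$ and then in $u$. For $\vartheta$ near $1$, the unique maximizer is (3.7), with value $\gamma$ times (3.8). It is feasible for such $\vartheta$, because $K\to\infty$ and $c\to1/2$ uniformly on the support. Hence $\liminf\max\Phi_\vartheta\ge v^2/4$.

It remains to show that (B.8) applies to every maximizer. Take any sequence of parameters with $\vartheta\to1$, and corresponding maximizers. By (B.1),
$$
\Phi_\vartheta\le m\bar c-(D-B)\bar c^2-D\operatorname{Var}(c).
$$
Thus $\bar c\to1/2$ and $\operatorname{Var}(c)\to0$, so $c\to1/2$ in probability.

Since $F$ is nondegenerate, there are two intervals of positive mass at positive distance from each other. Each eventually contains a point at which $0<c<1$, and these points can be chosen so that both cessions tend to $1/2$. The cessions differ by the distance between the points divided by $K$. Hence $K\to\infty$.

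It follows that $|c-\bar c|\le(\bar\xi-\underline\xi)/K\to0$ on the support. Eventually every cession is interior, so (B.8) applies and the maximizer is (3.7). Since the sequence was arbitrary, this gives $\vartheta_0$. $\square$

## Appendix C. Proof of Theorem 4.1

Let $[\xi_-,\xi_+]$ be the common interval. Put $D_N=D-\theta v^2/N$ and $m_N=m-\theta v^2/N$. All values are nonnegative, since the reinsurer can induce zero cession.

*Noisy treaties.* By (2.4), $c^i=\Pi((\xi^{i,N}-t)/(D_N+\beta^2))$. As in Appendix B.1, treaties correspond to pairs $(t,\beta)$, and
$$
\gamma J^N=m_N\bar c-\langle c(\xi-t)\rangle+\vartheta((v^0)^2+\beta^2)\bar c^2-\frac{\gamma v^2}{2\gamma^LN}\langle c^2\rangle\le\frac{m^2}{4(1-\vartheta)((v^0)^2+\beta^2)} .
$$
Thus large $\beta$ is negligible uniformly in $N$. For $\beta\le\beta_0$, it suffices to consider $t\in[\xi_--D-\beta_0^2,\ \xi_+]$. On this compact set the functions $\gamma J^N$ are equicontinuous and converge pointwise to $\Phi_\vartheta$. They therefore converge uniformly, and the values converge.

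*Tariffs: upper limit.* Take tariff equilibria with $J^N\ge0$ whose values are within $1/N$ of $\mathcal V^{\mathrm{tar},N}$. Pass to a subsequence realizing the upper limit.

The last term of (2.3) is nonnegative, so $c^i$ maximizes $u^i$. As in Appendix B.1, there is a nonnegative convex $U_N$, with slopes in $[0,1]$, such that $c^i\in\partial U_N(\xi^{i,N})$ and
$$
\gamma J^N=m\bar c+B\bar c^2-\tfrac D2\langle c^2\rangle-\langle U_N(\xi)\rangle+O(1/N).
$$
Since $J^N\ge0$, the averages $\langle U_N(\xi)\rangle$ are bounded. Along a further subsequence, $U_N$ converges locally uniformly to a convex function $U$. We may also assume that the empirical laws of $(\xi^{i,N},c^i)$ converge to the law of a pair $(\xi,c)$.

The subgradient inequality passes to the limit, so $c\in\partial U(\xi)$ almost surely. The values $\gamma J^N$ converge to the right side of (B.2). Replacing $c$ by $\mathbb E[c\mid\xi]$ preserves the inclusion and the mean, and does not increase the second moment. The argument following (B.2) then bounds the limit by $\Psi^*$.

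*Tariffs: lower limit.* Let $g\in\mathcal G$. Choose a compact interval containing $[\xi_-,\xi_+]$ at whose left endpoint $g$ vanishes. Interpolate $g$ linearly on nested finite grids that contain the endpoints, and extend by constants. Choose the grids so that their union is dense and contains every discontinuity of $g$ in the interval. The interpolants belong to $\mathcal G$ and converge pointwise on the interval, so their $\Psi$-values converge to $\Psi(g)$. It therefore suffices to treat $g$ with a Lipschitz constant $L>0$.

Testing the supremum defining $U_g^*(y)$ at $\xi+(y-g(\xi))/L$ gives
$$
y\xi-U_g^*(y)\le U_g(\xi)-\frac{(y-g(\xi))^2}{2L}.
$$
Use the tariff (B.3) with $m_N$, $D_N$ and $\langle g(\xi)\rangle$ in place of $m$, $D$ and $\bar g$. At the profile $c^i=g(\xi^{i,N})$, we have $u^i(y)=y\xi^{i,N}-U_g^*(y)$. By (2.3), this profile is a Nash equilibrium once $N\ge\theta(v^0)^2L$. Its value satisfies $\gamma J^N\to\Psi(g)$. Taking the supremum over $g$ completes the proof. $\square$
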